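# On the Convergence Radius of ASPIN under Step-Length and Gradient Control – Sharp Estimates and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive Schwarz preconditioned inexact Newton method (ASPIN) is meant to enlarge the region in which Newton's method converges. Here, we determine how much smaller this region can become. For minimization problems with a Lipschitz continuous Hessian, the answer depends on the smallest eigenvalue $\lambda$ of the additive Schwarz operator, even if all linear and local systems are solved exactly. Relative to Newton's radius, the worst-case convergence radius has exact order $\lambda^{1/3}$ for full steps, $\lambda^{1/2}$ if the objective function may not increase, and $\lambda^{1/4}$ for the best possible step lengths. Full steps with the exact Jacobian give only $\lambda^{1/2}$. Thus, no step-length rule recovers Newton's radius, but we show that a computable weight for the preconditioned gradient does, up to a constant. The loss also occurs in finite element problems: for a homogeneous elastic bar with $N$ subdomains, the radius in the maximum norm of the strain has exact order $N^{-1/2}$.

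## 1. Introduction

On a large parallel machine, a discretized partial differential equation is split into thousands of subdomains. The effect of this splitting on linear solvers is well understood. We study its effect on the outer iteration for the non-linear programming problem

$$u\in\mathbb R^n:\quad J(u)=\min!$$

Newton's method converges in a ball around a non-degenerate minimizer. This ball does not depend on any decomposition, and often not on the mesh either [3, 12].

In [2], Cai and Keyes introduced ASPIN, which applies a Newton-like method to the sum of local non-linear corrections. Its local convergence was analyzed by Lui [8] and An [1]. Dolean et al. [4] advocate the exact Jacobian of the preconditioned residual, which leads to the methods ASPEN and RASPEN. McCoid and Gander [9] showed that Newton's method preconditioned by alternating Schwarz can cycle. Computations indicate that a coarse space can improve the outer convergence [4, 6]. To our knowledge, however, the dependence of the convergence radius on the decomposition has not been determined for any of these methods.

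Gross and Krause [5] write the ASPIN step as a Newton step for a perturbed, *preconditioned* gradient. They obtain global convergence from two trust-region radii, one for the step and one for the perturbation of the gradient. Close to a minimizer, their method is designed to turn into ASPIN. This raises the question of how close one has to be before the gradient can be left uncontrolled. In particular, does step-length control suffice in the ball where Newton's method needs no control at all?

Here, we show that it does not, and we identify the thresholds. They are powers of the smallest eigenvalue $\lambda$ of the Schwarz preconditioned Hessian at the minimizer. In units of Newton's radius, ASPIN steps decrease $J$ within a distance of order $\lambda^{1/2}$. Full steps converge from the larger distance $\lambda^{1/3}$, and backtracking on the residual extends this to $\lambda^{1/4}$. Examples with three unknowns show that all three exponents are sharp, the last one for every choice of step lengths. For ASPEN, the sharp exponent is $1/2$, so that in the worst case the approximate Jacobian is the safer one.

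On the other hand, the linear recombination of gradients proposed in [5] removes the dependence on $\lambda$ if its weight is computed from a Rayleigh quotient, cf. Section 4.3. In Section 6, we treat a finite element model of an elastic bar, where one ASPIN step can invert an element from an initial strain error of order $N^{-1/2}$.

## 2. The Subspace Decomposition Framework

Let $J$ be twice continuously differentiable, with gradient $g$ and Hessian $B$. We consider subspaces $V_1,\dots,V_N$ whose sum is $\mathbb R^n$. They may overlap, and one of them may be a coarse space. Let the columns of $I_k$ form a basis of $V_k$, and let $R_k=I_k^T$. The additive Schwarz preconditioner is

$$C(u)^{-1}=\sum_k M_k(u),\qquad M_k(u)=I_k\big(R_kB(u)I_k\big)^{-1}R_k .$$

We write $\|\cdot\|$ for the Euclidean and spectral norms and make the following assumptions.

- **(A1)** We have $g(u_*)=0$, and $A=B(u_*)$ is positive definite.
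- **(A2)** For some $\omega>0$ and all $u,w$ in $\mathcal B=\{u:\omega\|u-u_*\|_A\le\frac15\}$,
$$\|A^{-1/2}(B(u)-B(w))A^{-1/2}\|\le\omega\|u-w\|_A .$$
- **(A3)** The spectrum of $C(u_*)^{-1}A$ lies in $[\lambda,\Lambda]$, where $0<\lambda\le1\le\Lambda$.

Assumptions (A1) and (A2) are the usual affine invariant ones, under which Newton's method converges from a distance of order $1/\omega$, cf. [3]. For finite elements, $\Lambda$ is bounded by a coloring argument. Without a coarse space, $\lambda$ typically tends to zero as the number of subdomains grows [11].

The iterations considered below are invariant under affine changes of variables and positive scalings of $J$. For the analysis in Section 4, we therefore replace $J$ by $\omega^2J(u_*+\omega^{-1}A^{-1/2}\,\cdot\,)$ and $V_k$ by $A^{1/2}V_k$. Then $u_*=0$, $A=I$ and $\omega=1$, and $\|u\|$ stands for the original quantity $\omega\|u-u_*\|_A$.

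After this normalization, $Q_k=M_k(0)$ is the orthogonal projection onto $V_k$. We define the *Schwarz norm* by $|f|^2=\sum_k\|Q_kf\|^2$. With $K=\lambda^{-1/2}$, Assumption (A3) reads

$$\|f\|\le K|f|,\qquad |f|\le\sqrt\Lambda\,\|f\|. \tag{2.1}$$

For $u,u+s\in\mathcal B$, Assumption (A2) gives

$$\tfrac45I\le B(u)\le\tfrac65I,\qquad \tfrac56Q_k\le M_k(u)\le\tfrac54Q_k,\qquad \tfrac45\|u\|\le\|g(u)\|\le\tfrac65\|u\|, \tag{2.2}$$

$$\|g(u+s)-g(u)-B(u)s\|\le\tfrac12\|s\|^2. \tag{2.3}$$

## 3. The ASPIN Iteration and its Variants

We denote the iterates by $u_i$ and write $g_i=g(u_i)$. When considering a single step $u\mapsto u_+$, we omit the index and the argument $u$. The *local corrections* are defined by

$$s_k\in V_k:\quad R_k\,g(u+s_k)=0 .$$

If there is a solution with $u+s_k\in\mathcal B$, it is unique by strict convexity, and we take this one. With the preconditioned residual $g^{\rm ASPIN}=-\sum_ks_k$, the ASPIN step of length $\alpha\in(0,1]$ is

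$$C^{-1}B\,s=-g^{\rm ASPIN},\qquad u_+=u+\alpha s. \tag{3.1}$$

ASPEN [4] uses the exact Jacobian of $g^{\rm ASPIN}$ instead:

$$\sum_kM_k(u+s_k)B(u+s_k)\,s=-g^{\rm ASPIN}. \tag{3.2}$$

Following [5], we regard $Cg^{\rm ASPIN}$ as a perturbation of $g$ and recombine the two vectors with a weight $t\in[0,1]$:

$$p=Cg^{\rm ASPIN}-g,\qquad \tilde g=g+tp,\qquad Bs=-\tilde g,\qquad u_+=u+\alpha s. \tag{3.3}$$

This is Newton's method for $t=0$ and ASPIN for $t=1$. The associated quadratic model and decrease ratio are

$$\tilde\psi(s)=\langle\tilde g,s\rangle+\tfrac12\langle s,Bs\rangle,\qquad \tilde\rho=\frac{J(u)-J(u+s)}{-\tilde\psi(s)} .$$

An iteration *breaks down* if the matrix of its linear system is singular. Its *convergence radius* is the largest number $R$ with the following property: for every problem satisfying (A1)–(A3) and every $u_0$ with $\omega\|u_0-u_*\|_A<R$, the iterates are well defined and converge to $u_*$.

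Note that $M_k(w)B(w)$ is a projection onto $V_k$. If the sum of the $V_k$ is direct, then (3.1) and (3.2) can be read term by term. They are then equivalent to

$$R_kB(u)(s-s_k)=0\quad\forall k\qquad\text{and}\qquad R_kB(u+s_k)(s-s_k)=0\quad\forall k, \tag{3.4}$$

respectively. In this non-overlapping case, ASPEN coincides with RASPEN.

## 4. Convergence of the Preconditioned Iterations

Throughout this section, (A1)–(A3) hold in normalized form. We abbreviate

$$a=\|g\|,\qquad b=|g|,\qquad \mathcal U=\{u\in\mathcal B:\|g(u)\|\le\tfrac1{16}\}.$$

By (2.2), every $u\in\mathcal U$ satisfies $\|u\|\le\frac5{64}<\frac1{10}$.

### 4.1. Estimates for the Preconditioned Gradient

The perturbation $p$ turns out to be a matrix-weighted mean of local Taylor remainders. The first lemma bounds such means independently of the decomposition.

**Lemma 4.1.** *Let $\hat M_k$ be symmetric matrices with $\frac56Q_k\le\hat M_k\le\frac54Q_k$, and let $\sum_k\hat M_kf=\sum_k\hat M_kf_k$. Then*

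$$|f|^2\le\tfrac65\sum_k\langle\hat M_kf,f\rangle\le\tfrac32\sum_k\|f_k\|^2 .$$

*Proof.* The first inequality follows from the lower bound on $\hat M_k$. By the Cauchy–Schwarz inequality,

$$\sum_k\langle\hat M_kf,f\rangle=\sum_k\langle\hat M_kf_k,f\rangle\le\Big(\sum_k\langle\hat M_kf_k,f_k\rangle\Big)^{1/2}\Big(\sum_k\langle\hat M_kf,f\rangle\Big)^{1/2}.$$

The upper bound on $\hat M_k$ now gives the second inequality. ∎

**Lemma 4.2.** *For $u\in\mathcal U$, the local corrections exist with $u+s_k\in\mathcal B$, and*

$$\|s_k\|\le\tfrac54\|Q_kg\|,\qquad |p|^2\le\tfrac65\langle C^{-1}p,p\rangle\le b^4 .$$

*Proof.* By (2.2), we have $J(u)-J(0)\le\frac35\cdot\frac1{100}$, whereas $J-J(0)\ge\frac25\cdot\frac1{25}$ on $\partial\mathcal B$. Hence the minimizer of $J$ over $(u+V_k)\cap\mathcal B$ is not on $\partial\mathcal B$ and defines $s_k$. The first estimate follows from

$$\tfrac45\|s_k\|^2\le\langle g(u+s_k)-g,s_k\rangle=-\langle Q_kg,s_k\rangle .$$

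Let $r_k=g(u+s_k)-g-Bs_k$. Since $M_kg(u+s_k)=0$ and $M_kBs_k=s_k$, we have $-s_k=M_k(g+r_k)$. Summation gives

$$\sum_kM_kp=\sum_kM_kr_k. \tag{4.1}$$

By (2.3), $\|r_k\|\le\frac{25}{32}\|Q_kg\|^2$. Thus $\frac32\sum_k\|r_k\|^2\le\frac32(\frac{25}{32})^2b^4\le b^4$, and Lemma 4.1 applies. ∎

Together with (2.1), this lemma shows that

$$\|tp\|\le\kappa b^2 \tag{4.2}$$

holds with $\kappa=\max\{1,tK\}$. Next, we describe the effect of one step on the gradient.

**Lemma 4.3.** *Let $u\in\mathcal U$, let (4.2) hold for some $\kappa$, and assume that $\sigma:=a+\kappa b^2\le\frac3{32}$. Then, for every $\alpha\in(0,1]$, the step (3.3) satisfies $u_+\in\mathcal B$ and*

$$g_+=(1-\alpha)g-\alpha tp+r,\qquad\|r\|\le\alpha^2\sigma^2 .$$

*Proof.* We have $\|s\|\le\frac54\sigma$, so that $\|u_+\|\le\frac5{64}+\frac{15}{128}<\frac15$. The formula follows from (2.3) and $\frac12(\frac54)^2\le1$. ∎

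### 4.2. Full and Damped Steps

For full steps, the convergence is quadratic in a weighted maximum of the two norms of the gradient.

**Theorem 4.4.** *Let $\alpha=1$, let $t\in[0,1]$ be fixed, and put $\kappa=\max\{1,t\lambda^{-1/2}\}$. Assume that*

$$\|u_0\|\le\tfrac1{20}\Lambda^{-5/6}\kappa^{-2/3}.$$

*Then the iterates (3.3) are well defined and satisfy $\|u_i\|\le(3/16)^{2^i}$. For ASPIN, the assumption reads $\|u_0\|\le\frac1{20}\Lambda^{-5/6}\lambda^{1/3}$.*

*Proof.* We define

$$\beta=(\kappa\Lambda^2)^{-1/3}\le1,\qquad q=\max\Big\{\frac a\beta,\ \frac b{\Lambda\beta^2}\Big\}.$$

By (2.1) and (2.2), $q_0\le\frac65\kappa^{2/3}\Lambda^{5/6}\|u_0\|\le\frac1{16}$.

Let $u\in\mathcal B$ with $q\le\frac1{16}$. Then $a\le\beta q$, so that $u\in\mathcal U$. Moreover, $\kappa b^2\le\kappa\Lambda^2\beta^4q^2=\beta q^2$, and hence $\sigma\le\frac{17}{16}\beta q\le\frac3{32}$. Lemmas 4.2 and 4.3 give $u_+\in\mathcal B$ and

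$$a_+\le\kappa b^2+\sigma^2\le3\beta q^2,\qquad b_+\le b^2+\sqrt\Lambda\,\sigma^2\le\Lambda(a^2+\sigma^2)\le3\Lambda\beta^2q^2 .$$

Thus $q_+\le3q^2$. By induction, $3q_i\le(3/16)^{2^i}$, and we conclude with $\|u_i\|\le\frac54q_i$. ∎

The exponent has a simple interpretation. A first step can turn an error $\varepsilon$ into one of size $K\varepsilon^2$. The amplified error, however, enters the local problems essentially through its square, and its next amplification is of the form $\varepsilon\mapsto K\varepsilon^4$. This map contracts below $K^{-1/3}$, which corresponds to an initial error $K^{-2/3}=\lambda^{1/3}$.

On a smaller ball, the initial growth does not occur, and the steps pass the ratio test of a trust-region method.

**Theorem 4.5.** *Let $\|u_0\|\le\frac1{20}\Lambda^{-1}\lambda^{1/2}$. Then ASPIN with full steps converges quadratically, and every non-zero step satisfies $|\tilde\rho-1|\le\frac14$. In particular, $J$ decreases.*

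*Proof.* Let $\theta=K\Lambda a$, so that $a\le\theta$ and $\theta_0\le\frac1{16}$. If $u\in\mathcal B$ and $\theta\le\frac1{16}$, then $\|p\|\le Kb^2\le\theta a$ and $\sigma\le\frac{17}{16}a$. Lemma 4.3 gives $u_+\in\mathcal B$ and $a_+\le\theta a+\sigma^2\le3\theta a$, that is, $\theta_+\le3\theta^2$.

From $Bs=-(g+p)$ and (2.2), we obtain $\frac34a\le\|s\|\le\frac43a$. The predicted reduction is $\frac12\langle s,Bs\rangle\ge\frac25\|s\|^2$. By Taylor's theorem, the actual reduction differs from it by at most $\|p\|\|s\|+\frac16\|s\|^3$. Therefore,

$$|\tilde\rho-1|\le\tfrac52\big(\tfrac43\theta+\tfrac29a\big)\le4\theta\le\tfrac14. \qquad∎$$

A larger ball is reached if one monitors the residual in the computable norm $|f|_0=\langle C(u_0)^{-1}f,f\rangle^{1/2}$.

**Theorem 4.6.** *Let $\|u_0\|\le\frac1{20}\Lambda^{-1/2}\lambda^{1/4}$. In each ASPIN step, choose the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with*

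$$|g(u+\alpha s)|_0\le(1-\tfrac\alpha2)\,|g|_0. \tag{4.3}$$

*Then the iterates are well defined and converge to $u_*$. Eventually, all steps are full and the convergence is quadratic.*

*Proof.* We have $u_0\in\mathcal U$ and $Kb_0^2\le K\Lambda a_0^2\le(\frac3{50})^2$. By (2.2),

$$\tfrac56|f|^2\le|f|_0^2\le\tfrac54|f|^2. \tag{4.4}$$

Assume that $u\in\mathcal U$ and $|g|_0\le|g_0|_0$. Then $Kb^2\le\frac32Kb_0^2\le\frac1{32}$, so that $b\le\frac15$ and $\sigma\le\frac3{32}$. For every $\alpha\in(0,1]$, Lemma 4.3 shows that $u_+\in\mathcal U$, because

$$a_+\le\tfrac{1-\alpha}{16}+\tfrac\alpha{32}+\alpha\big(\tfrac3{32}\big)^2\le\tfrac1{16}.$$

We also have $\sigma\le2Kb$, and thus $\sigma^2\le\frac3{16}Kb$. For $\alpha\le(K\sqrt\Lambda)^{-1}$, it follows that

$$|g_+-(1-\alpha)g|\le\alpha b^2+\alpha^2\sqrt\Lambda\,\sigma^2\le\big(\tfrac15+\tfrac3{16}\big)\alpha b\le\tfrac25\alpha b .$$

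By (4.4) and $\sqrt{3/2}\le\frac54$, this implies (4.3). Hence all step lengths are at least $(2K\sqrt\Lambda)^{-1}$, and $g_i\to0$. Finally, a full step gives $b_+\le(1+4K^2\sqrt\Lambda)b^2$, which satisfies (4.3) once $b$ is small. ∎

In ASPEN, the Hessians are evaluated at different points. This adds a term to the perturbation that is proportional to the step itself.

**Theorem 4.7.** *Let $\|u_0\|\le\frac1{20}\Lambda^{-1}\lambda^{1/2}$. Then ASPEN with full steps is well defined and converges quadratically.*

*Proof.* As before, $\theta=K\Lambda a$ satisfies $\theta_0\le\frac1{16}$. Let $u\in\mathcal B$ with $\theta\le\frac1{16}$, and write

$$\hat B_k=B(u+s_k),\qquad\hat M_k=M_k(u+s_k),\qquad\hat r_k=g-g(u+s_k)+\hat B_ks_k .$$

Then $s_k=\hat M_k(\hat r_k-g)$, $\|\hat r_k\|\le\frac12\|s_k\|^2$ and $\|\hat B_k-B\|\le\|s_k\|$. If $s$ solves (3.2), the vector $\hat p=-(g+Bs)$ satisfies

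$$\sum_k\hat M_k\hat p=\sum_k\hat M_k\big((\hat B_k-B)s-\hat r_k\big).$$

Lemmas 4.1 and 4.2 give

$$|\hat p|\le\sqrt{3/2}\,\big(\tfrac54b\|s\|+\tfrac{25}{32}b^2\big)\le\tfrac85b\|s\|+b^2 .$$

By (2.1), this yields $\|\hat p\|\le\theta(\frac85\|s\|+a)$.

For a solution of the homogeneous system, the same argument without $g$ and $\hat r_k$ gives $\frac45\|s\|\le\frac85\theta\|s\|$, and so $s=0$. Hence (3.2) is uniquely solvable.

Inserting $\frac45\|s\|\le a+\|\hat p\|$, we obtain $\|\hat p\|\le4\theta a$ and $\|s\|\le\frac{25}{16}a<\frac1{10}$. Thus $u_+\in\mathcal B$, and $a_+\le\|\hat p\|+\frac12\|s\|^2\le6\theta a$. This means $\theta_+\le6\theta^2$, and the claim follows by induction. ∎

### 4.3. A Control Strategy for the Preconditioned Gradient

In the proof of Theorem 4.4, the eigenvalue $\lambda$ enters only through (4.2). It therefore suffices to reduce the weight when $p$ is actually amplified. We choose

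$$t=\min\Big\{1,\ \Big(\frac{\langle C^{-1}p,p\rangle}{\langle B^{-1}p,p\rangle}\Big)^{1/2}\Big\}, \tag{4.5}$$

with $t=1$ if $p=0$. Since $B^{-1}p$ is the difference between the Newton step and the ASPIN step, this costs one additional linear solve. The matrix $C$ itself is never needed.

> **Algorithm 1: One step of weighted ASPIN**
>
> 1. Compute the local corrections $s_k$ in parallel.
> 2. Solve $Bs^{\rm N}=-g$ and $C^{-1}Bs^{\rm A}=\sum_ks_k$.
> 3. Put $p=B(s^{\rm N}-s^{\rm A})$ and compute $t$ from (4.5).
> 4. Return $u_+=u+(1-t)s^{\rm N}+ts^{\rm A}$.

If the subproblems are decoupled, then $C=B$, and Algorithm 1 performs the unmodified ASPIN step. For adaptive strategies that switch the non-linear preconditioner off, see [7].

**Theorem 4.8.** *Let $\|u_0\|\le\frac1{20}\Lambda^{-5/6}$. Then the iterates of Algorithm 1 are well defined and satisfy $\|u_i\|\le(3/16)^{2^i}$, for every value of $\lambda$.*

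*Proof.* For $u\in\mathcal U$, we obtain from (2.2), (4.5) and Lemma 4.2 that

$$\|tp\|^2\le\tfrac65t^2\langle B^{-1}p,p\rangle\le\tfrac65\langle C^{-1}p,p\rangle\le b^4 .$$

Thus (4.2) holds with $\kappa=1$, and the proof of Theorem 4.4 applies. ∎

## 5. Sharpness of the Estimates

All examples in this section are posed in $\mathbb R^3$, with $u_*=0$ and $A=I$. For small $\lambda$, we define $\vartheta\in(0,\frac\pi2)$ by $\cos\vartheta=1-\lambda$ and set

$$V_1=\operatorname{span}\{e_1,e_3\},\qquad V_2=\operatorname{span}\{v\},\qquad v=(\cos\vartheta,\sin\vartheta,0).$$

The eigenvalues of $Q_1+Q_2$ are $1$ and $1\pm\cos\vartheta$, so that (A3) holds with $\Lambda=2$. In the basis $e_1,e_3,v$, this is a non-overlapping partition of three unknowns into two blocks. We have $\sin^2\vartheta\le2\lambda$ and, for $\lambda\le\frac1{20}$, $\tan\vartheta\le\frac32\sqrt\lambda$.

### 5.1. Failure of Step-Length Control

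We write $u=(x,y,z)$ and consider the Rosenbrock-type function

$$J(u)=\tfrac12\big(x+\tfrac14z^2\big)^2+\tfrac12z^2+\varphi(y), \tag{5.1}$$

where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=\max\{0,1-|y|\}$. Its only critical point is the global minimizer $0$. The Hessian is block diagonal, with the entry $\varphi''(y)$ and the $(x,z)$-block

$$\begin{pmatrix}1&z/2\\ z/2&1+x/2+3z^2/8\end{pmatrix}.$$

For $\|u\|\le\frac15$, this block has Lipschitz constant at most $\frac1{\sqrt2}+\frac3{20}<1$. Hence (A2) holds with $\omega=1$.

**Theorem 5.1.** *For the function (5.1) and all sufficiently small $\lambda$, the following statements hold for ASPIN.*

*(a) There is a point $u_0$ with $\|u_0\|\le34\lambda^{1/2}$ at which every step length $\alpha\in(0,1]$ increases $J$. So does the minimizer of the model $\tilde\psi$ over every trust region $\|s\|\le\Delta$, $\Delta>0$.*

*(b) There is a point $u_0$ with $\|u_0\|\le9\lambda^{1/4}$ such that, for every sequence of step lengths in $(0,1]$, the iteration either breaks down or stays bounded away from the minimizer.*

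*Proof.* Let $L=\frac14\cot\vartheta$. We first compute the step at a point $u=(0,y,z)$ with $0\le y<1$ and $Lz^2\le12$. At such a point, $B$ is positive definite and $0\le\varphi'(y)\le\frac12$.

The first local problem has the unique solution $u+s_1=(0,y,0)$. By (3.4) and the block structure of $B$, the step has the form $s=(0,s_y,-z)$.

Along $v$, the second derivative of $J$ is at least $\cos^2\vartheta$, and $\langle v,g\rangle=\sin\vartheta\,(Lz^2+\varphi'(y))$. Thus $s_2=\tau v$ is unique, with $|\tau|\le13\sin\vartheta/\cos^2\vartheta$. For fixed $z$, only $\varphi'$ contributes to the Taylor remainder of $g$. Hence $r_2=\epsilon e_2$, where

$$|\epsilon|\le\tfrac12\tau^2\sin^2\vartheta\le85\tan^4\vartheta\le\tan\vartheta$$

for small $\lambda$. For $k=2$, (3.4) reads $\langle v,Bs+g+r_2\rangle=0$. Since $(Bs+g)_x=-\frac14z^2$, we arrive at

$$s=(0,s_y,-z),\qquad\varphi''(y)\,s_y=Lz^2-\varphi'(y)-\epsilon. \tag{5.2}$$

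(a) Let $u_0=(0,z_0,z_0)$ with $z_0=4/L=16\tan\vartheta$. Then $\|u_0\|\le34\sqrt\lambda$, and (5.2) gives $2z_0\le\varphi''s_y\le5z_0$. Every trust-region minimizer has the form

$$s(\mu)=(B+\mu I)^{-1}Bs,\qquad\mu\ge0,$$

see [10, Theorem 4.1], and $s(0)=s$.

The $y$-component of $s(\mu)$ is at least $2z_0/(1+\mu)$. By (2.2), its $(x,z)$-part has norm at most $\frac65z_0/(1+\mu)$. The $y$-component of $g$ is at least $\frac45z_0$, and its $(x,z)$-part has norm at most $\frac65z_0$. Therefore,

$$\langle g,s(\mu)\rangle\ge\Big(\frac85-\frac{36}{25}\Big)\frac{z_0^2}{1+\mu}>0 .$$

All these steps have length $O(z_0)$. For small $\lambda$, they stay in $\mathcal B$, where $J$ is convex, and the claim follows.

(b) Let $u_0=(0,0,z_0)$ with $z_0>0$ and $Lz_0^2=12$, so that $z_0\le9\lambda^{1/4}$. By (5.2), $x_i=0$ and $z_{i+1}=(1-\alpha_i)z_i$. As long as $z_i>z_0/2$ and $0\le y_i<1$, we have $s_y\ge3-\frac12-\tan\vartheta\ge2$, and hence

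$$y_{i+1}\ge2\sum_{j\le i}\alpha_j\ge2\Big(1-\prod_{j\le i}(1-\alpha_j)\Big)=2\Big(1-\frac{z_{i+1}}{z_0}\Big).$$

Thus either $z_i>z_0/2$ for all $i$, or some iterate has $y_i\ge1$. At such an iterate, $B$ and $C^{-1}B$ are singular. ∎

By part (a), a trust-region method that minimizes the uncontrolled preconditioned model rejects every step. So the control of the gradient in [5] cannot be omitted, even well inside Newton's ball. Yet for small $\lambda$, Theorem 4.4 shows that full steps converge from the same point. This resembles the Maratos effect in constrained optimization [10].

### 5.2. Cycles for Nearly Quadratic Functions

Full steps can fail even for functions on which Newton's method converges globally.

**Theorem 5.2.** *There are absolute constants $\omega_0,\lambda_0>0$ with the following property. In each of the two cases below, there is a smooth function $J$ which satisfies (A1)–(A3) with $\omega=\omega_0$, and $\frac45I\le B\le\frac65I$ on $\mathbb R^3$. All starting points near the stated $u_0$ lead to a cycle of period two.*

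*(a) The iteration (3.3) with full steps and a fixed weight $t\in(0,1]$, where $\lambda/t^2\le\lambda_0$ and $\|u_0\|\le(2\lambda/t^2)^{1/3}$.*

*(b) ASPEN with full steps, where $\lambda\le\lambda_0$ and $\|u_0\|\le2\lambda^{1/2}$.*

*In both cases, every Newton step at least halves the error, from any point of $\mathbb R^3$.*

*Proof.* **1. Construction.** Let $d=(\sin\vartheta,-\cos\vartheta,0)$. Then $v,d,e_3$ are orthonormal, $Q_1d=\sin\vartheta\,e_1$ and $Q_2d=0$.

We fix a smooth function $\chi$ with $\chi(u)=1$ for $\|u\|\le\frac12$ and $\chi(u)=0$ for $\|u\|\ge1$. A *bump* with center $c$, radius $\varrho$ and polynomial $P$ is the function $\chi((u-c)/\varrho)\,P(u-c)$. Its *core* is the open ball of radius $\varrho/2$ around $c$.

Put $\delta=(\sin\vartheta/t)^{1/3}$ in case (a) and $\delta=(\sin\vartheta)^{1/2}$ in case (b). We choose $\lambda_0$ so small that $\delta\le\frac1{10}$. With $P_\mu(w)=-\mu\tan\vartheta\,\langle v,w\rangle\langle d,w\rangle$, we define three bumps.

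| Bump | Center | Radius | Polynomial in (a) | Polynomial in (b) |
|---|---|---|---|---|
| $\Phi_1$ | $c_1=\delta d$ | $\delta/2$ | $\delta^2\langle e_3,\cdot\rangle$ | $\delta^2\langle e_3,\cdot\rangle$ |
| $\Phi_2$ | $c_2=\delta d-\delta^2e_3$ | $\delta^2/2$ | $\delta^4\langle e_1,\cdot\rangle$ | $P_{1/2}$ |
| $\Phi_3$ | $c_3=\delta^2e_3$ in (a), $c_3=\delta^2d$ in (b) | $\delta^2/2$ | $\delta^4\langle e_1,\cdot\rangle$ | $P_{1/(1-\delta)}$ |

We set

$$J(u)=\tfrac12\|u\|^2+\sum_{j=1}^3\big(\Phi_j(u)+\Phi_j(-u)\big),\qquad\bar u=\delta d+\delta^2e_3 .$$

The support of $\Phi_2$ lies in the core of $\Phi_1$, and likewise for their reflections. Apart from this, the six supports are disjoint. None of them contains $0$, so that $A=I$.

Each bump has the form $\varrho^3(\chi\tilde P)((u-c)/\varrho)$, where $\tilde P$ has degree at most two and coefficients bounded by an absolute constant. Hence the third derivatives of $J$ are bounded by an absolute constant, which defines $\omega_0$. Moreover, $\|B-I\|=O(\delta)$, which is at most $\frac15$ for small $\lambda_0$.

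In particular, the local solutions $w_k=u+s_k$ are unique and continuous in $u$. A Newton step gives $u_+=B^{-1}(B-\bar B)u$ with $\bar B=\int_0^1B(\xi u)\,d\xi$, so that $\|u_+\|\le\frac54\cdot\frac25\|u\|=\frac12\|u\|$.

Since $J$ is even, both iteration maps are odd. To obtain the cycle, it suffices to show that $u_0\mapsto u_1\mapsto-\bar u$ and $\bar u\mapsto-\bar u$.

**2. The orbit in case (a).** Let $f(u)=g(u)-u$. At a point where $B=I$, we have

$$r_k=f(w_k)-f(u),\qquad u_+=-f(u)-tp .$$

Since the decomposition is direct, (4.1) means $Q_kp=Q_kr_k$ for both $k$. Thus $r_1=\pm\delta^4e_1$ and $r_2=0$ imply $p=\pm\delta^4d/\sin\vartheta$, that is, $tp=\pm\delta d$.

Let $u_0=\delta^2e_3$, where $f=\delta^4e_1$. Its norm is at most $(2\lambda/t^2)^{1/3}$. We have $w_1=0$, while $w_2=u_0-\delta^4\cos\vartheta\,v$ lies in the core of $\Phi_3$. Hence $r_1=-\delta^4e_1$, $r_2=0$ and

$$u_1=\delta d-\delta^4e_1 .$$

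Now let $u\in\{u_1,\bar u\}$. Both $u$ and $u-Q_2u$ lie in the core of $\Phi_1$ and outside the support of $\Phi_2$, where $f=\delta^2e_3$. Thus $w_2=u-Q_2u$ and $r_2=0$. The point

$$w_1=c_2-(\delta\sin\vartheta+\delta^4)e_1\in u+V_1$$

is within $2\delta^4$ of $c_2$ and so lies in the core of $\Phi_2$. It solves the first local problem, because $g(w_1)=\delta(d-\sin\vartheta\,e_1)\perp V_1$. Hence $r_1=\delta^4e_1$, and $u_+=-\delta^2e_3-\delta d=-\bar u$.

**3. The orbit in case (b).** By (3.4), the new iterate is determined by

$$Q_k\big(g(w_k)+B(w_k)(u_+-w_k)\big)=0,\qquad k=1,2. \tag{5.3}$$

Let $u_0=\delta^2(d+e_3)$, whose norm is at most $2\sqrt\lambda$, and let $u_1=\delta d$. At each $u\in\{u_0,u_1,\bar u\}$, we have $B=I$, and both $u$ and $g(u)$ are orthogonal to $v$. Thus $w_2=u$, and the equation for $k=2$ says that $u_+\perp v$.

For $u=u_0$, put $(c,\eta,\mu)=(c_3,\delta^2,\frac1{1-\delta})$. For the other two points, put $(c,\eta,\mu)=(c_2,\delta,\frac12)$. In each case, $c\in u+V_1$ and $g(c)=\eta d$. As in Lemma 4.2,

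$$\|w_1-c\|\le\tfrac54\|Q_1g(c)\|\le\tfrac54\delta^3<\tfrac14\delta^2 .$$

So $w_1$ lies in the core around $c$, where $g(c+w)=\eta d+w+\nabla P_\mu(w)$ is affine. Writing $u_+=c+\xi d+\zeta e_3$, the equation for $k=1$ becomes

$$\sin\vartheta\,\big(\eta+(1-\mu)\xi\big)e_1+\zeta e_3=0 .$$

Its unique solution is $u_+=c+\frac\eta{\mu-1}d$. This is $u_1$ for $u=u_0$, and $-\bar u$ for the other two points.

**4. Stability.** In both cases, $g$ is affine near all points $u$ and $w_k$ used above, and $u_+$ depends only on these affine pieces. Since the $w_k$ are continuous, the iteration map is constant near $u_0$ and near $\pm\bar u$. ∎

We can now collect the lower and upper bounds.

**Corollary 5.3.** *Let $\Lambda\ge2$ and let $\lambda$ be sufficiently small. Up to factors that depend only on $\Lambda$, the convergence radii are as follows.*

| Iteration | Radius | Theorems |
|---|---|---|
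| ASPIN, best step lengths that do not increase $J$ | $\lambda^{1/2}$ | 4.5, 5.1(a) |
| ASPIN, full steps | $\lambda^{1/3}$ | 4.4, 5.2(a) |
| ASPIN, best step lengths in $(0,1]$ | $\lambda^{1/4}$ | 4.6, 5.1(b) |
| ASPEN, full steps | $\lambda^{1/2}$ | 4.7, 5.2(b) |
| Fixed weight $t\in(0,1]$, full steps | $\min\{1,(\lambda/t^2)^{1/3}\}$ | 4.4, 5.2(a) |
| Algorithm 1 | $1$ | 4.8 |

*Proof.* Only the upper bound $1$ in the last two rows remains to be shown. It holds because the Hessian of (5.1) is singular at $(0,1,0)$. ∎

## 6. Deformation of an Elastic Bar

We now show that the radius also shrinks for a standard finite element problem with a fixed material law. Errors are measured in the maximum norm of the strain, in which Newton's radius is mesh independent.

A bar of unit length is deformed to length $\ell>0$ by Dirichlet conditions. Its stored energy $W\in C^3(0,\infty)$ satisfies $W''>0$ and $W'''(\ell)\ne0$. An example is $W(F)=\frac12F^2-\log F$. We use $Nm+1$ linear elements of length $h=1/(Nm+1)$, where $m\ge2$. If $\ell+\varepsilon_j$ is the stretch of element $j$, the problem is

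$$h\sum_jW(\ell+\varepsilon_j)=\min!,\qquad\sum_j\varepsilon_j=0,$$

and its solution is $\varepsilon=0$.

We split the interior nodes into $N$ consecutive groups of $m$ nodes. With $j_k=km+1$, the $k$th group touches the elements $E_k=\{j_{k-1},\dots,j_k\}$. In terms of strains, $V_k$ consists of the vectors with support in $E_k$ and sum zero.

Let $T(\varepsilon)=(W'(\ell+\varepsilon)-W'(\ell))/W''(\ell)$ be the normalized stress. We choose $\omega>1/(5\ell)$ such that $|T''(\varepsilon)|\le\omega$ for $|\varepsilon|\le1/(5\omega)$. In this section, the two error measures are

$$a=\max_j|\varepsilon_j|,\qquad b=\max_k\max_{j,l\in E_k}|\varepsilon_j-\varepsilon_l| .$$

**Theorem 6.1.** *For full steps, the following statements hold.*

*(a) If $\omega a\le\frac15$, Newton's method satisfies $a_+\le\frac54\omega a^2$.*

*(b) If $q:=\omega\max\{a,\sqrt N\,b\}\le\frac1{10}$, ASPIN satisfies $q_+\le5q^2$. In particular, it converges whenever $\omega a_0\le1/(20\sqrt N)$.*

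*(c) For every fixed $\gamma>0$, there are initial strains with $a_0\le2\gamma/\sqrt N$ whose first ASPIN iterate is*

$$\varepsilon_j^+=2\,\frac{m-1}{m+1}\,T''(0)\,\gamma^2\Big(jh-\frac12\Big)+o(1)\qquad(N\to\infty),$$

*uniformly in $j$ and $m$. If $\gamma^2|T''(0)|>3\ell$ and $N$ is large, this iterate contains an element of negative length.*

*Proof.* Let $\omega a\le\frac15$ and $c_j=T'(\varepsilon_j)\ge\frac45$. Since the $\varepsilon_j^+$ sum to zero, the largest of the numbers $c_j\varepsilon_j^+$ is non-negative and the smallest is non-positive. For both methods, this gives

$$a_+\le\tfrac54\max_{j,l}|c_j\varepsilon_j^+-c_l\varepsilon_l^+|. \tag{6.1}$$

The $k$th local solve replaces the strains on $E_k$ by their mean $\mu_k$. By (3.4), the ASPIN iterate therefore satisfies

$$c_j(\varepsilon_j^+-\mu_k)=\tau_k\qquad(j\in E_k) \tag{6.2}$$

with constants $\tau_k$. Put $\psi_k=\tau_k+T(\mu_k)$. Comparing the two equations for the shared element $j_k$, we obtain

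$$c_j\varepsilon_j^+=\psi_k+\big(c_j\mu_k-T(\mu_k)\big),\qquad\psi_{k+1}-\psi_k=\int_{\mu_k}^{\mu_{k+1}}\big(T'(x)-T'(\varepsilon_{j_k})\big)\,dx. \tag{6.3}$$

For (a) and (b), we rescale the strains so that $\omega=1$.

(a) A Newton step makes the linearized stress constant. This means $c_j\varepsilon_j^+=\tau+(c_j\varepsilon_j-T(\varepsilon_j))$ for some $\tau$. The bracket has modulus at most $\frac12a^2$, and (6.1) gives the claim.

(b) Splitting the integral in (6.3) at $\varepsilon_{j_k}$ shows that $|\psi_{k+1}-\psi_k|\le b^2$. Moreover, $|c_j\mu_k-T(\mu_k)|\le\frac32a^2$. By (6.1),

$$a_+\le\tfrac54(Nb^2+3a^2)\le5q^2\le\tfrac12q .$$

For $j,l\in E_k$, equation (6.2) gives $\varepsilon_j^+-\varepsilon_l^+=(\varepsilon_j^+-\mu_k)(c_l-c_j)/c_l$. Hence $b_+\le\frac54(a_++a)b\le2qb$, and $q_+\le5q^2$. The last claim follows from $b\le2a$.

(c) Let $\xi=\gamma/\sqrt N$ and $\nu=\frac{m-1}{m+1}\ge\frac13$. We take

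$$\varepsilon_1=\xi-\bar\varepsilon,\qquad\varepsilon_j=(-1)^k\xi-\bar\varepsilon\quad(j_{k-1}<j\le j_k),$$

where $\bar\varepsilon\in[-\xi,\xi]$ makes the sum vanish. Then $\mu_k=(-1)^k\nu\xi-\bar\varepsilon$. By (6.3) and the continuity of $T''$,

$$\psi_{k+1}-\psi_k=\tfrac12T''(0)\big((1+\nu)^2-(1-\nu)^2\big)\xi^2+o(\xi^2)=\frac{2\nu T''(0)\gamma^2+o(1)}N,$$

uniformly in $k$ and $m$. We sum these increments and use $k/N=jh+O(1/N)$ for $j\in E_k$. This yields

$$c_j\varepsilon_j^+=\psi_1+2\nu T''(0)\gamma^2jh+o(1).$$

By (6.1), the $\varepsilon_j^+$ are bounded. Since $c_j=1+o(1)$, the same expansion holds for $\varepsilon_j^+$, and the zero sum determines $\psi_1$. This proves the formula. At one end of the bar, the new stretch is $\ell-\nu\gamma^2|T''(0)|+o(1)$, which gives the last claim. ∎

**Remark 6.2.** If the initial strain error is sampled from a fixed Lipschitz function, then $b=O(1/N)$, and condition (b) does not become more restrictive as $N$ grows. The failure is caused by errors that oscillate on the scale of the subdomains. Note also that the local corrections are linear in this example, so that ASPEN is exact after one step. The worst-case comparison in Corollary 5.3 therefore does not order the two methods on every problem.

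## 7. Conclusions

We have determined the order of the worst-case convergence radius of ASPIN in terms of the smallest eigenvalue of the Schwarz operator. The analysis rests on the fact that the perturbation of the gradient is a weighted mean of local Taylor remainders. It is uniformly of second order in the Schwarz norm, but the global solve can amplify it by $\lambda^{-1/2}$.

These results concern exact solves and worst cases, and they are compatible with the large gains observed for strongly localized non-linearities. They show that step-length control alone cannot make ASPIN as reliable as Newton's method near a minimizer. There are two ways to achieve this up to a constant: a coarse space that keeps $\lambda$ bounded below, or a control of the preconditioned gradient such as (4.5).
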